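\documentclass{article}

\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumerate}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\usepackage[nameinlink,capitalize,noabbrev]{cleveref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand*{\cH}{\mathcal{H}}
\newcommand*{\cV}{\mathcal{V}}
\newcommand*{\St}{\mathrm{S}}
\newcommand*{\eps}{\varepsilon}
\newcommand*{\id}{\mathrm{id}}
\newcommand*{\supp}{\mathrm{supp}}
\newcommand*{\tr}{\mathrm{tr}}
\newcommand*{\ket}[1]{| #1 \rangle}
\newcommand*{\bra}[1]{\langle #1 |}
\newcommand*{\proj}[1]{|#1\rangle\!\langle #1|}
\newcommand*{\norm}[1]{\left\lVert#1\right\rVert}

\title{Conditional entropy of almost-iid states from a single site}
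\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Mazzola, Sutter, and Renner proved that almost-iid states of $n$ finite-dimensional systems with $o(n)$ defects have asymptotically the same conditional entropy per copy as the corresponding iid states. Their proof goes through R\'enyi entropies, and a later one through the quantum Wasserstein distance. We give a proof of a few lines that needs neither. Strong subadditivity confines the conditional entropy per copy between two quantities that depend on a single site and its purifying system, and these two quantities agree when that joint state is pure. The argument does not use permutation invariance, and its error term depends only on the fraction of defects and the dimension of the unconditioned system. The same error term applies to the squashed entanglement.
\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
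\section{Introduction}
Most rates in information theory are computed for sources whose outputs are independent and identically distributed (iid). Symmetry alone gives something weaker. By the exponential de Finetti theorem~\cite{renner_phd,renner07}, a symmetric state from which a small fraction of the subsystems has been discarded is close to a mixture of \emph{almost-iid} states. These agree with a tensor power except on a small number $r$ of the $n$ sites, where the positions of these defects may be in superposition. Such a state can be orthogonal to the tensor power, so continuity in trace distance does not tell us whether the two have the same rates.

Mazzola, Sutter, and Renner~\cite{MSR26} gave a general definition of mixed almost-iid states. Their main theorem~\cite[Theorem~4.1]{MSR26} says that if $\rho_{A_1^nB_1^n}$ is almost-iid in a finite-dimensional state $\sigma_{AB}$ with $r=o(n)$ defects, then
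\begin{align} \label{eq_result}
\frac{1}{n} H(A_1^n|B_1^n)_{\rho} = H(A|B)_{\sigma} + \frac{o(n)}{n} \, .
\end{align}
Their upper bound is a short consequence of strong subadditivity. The work lies in the lower bound. For this, they count the vectors in a basis adapted to the defects, remove the superpositions with a pinching inequality, estimate sandwiched R\'enyi entropies of the resulting mixture, and let the R\'enyi order tend to one at a suitable speed. A second argument~\cite[Appendix~E]{MSR26}, based on conditional mutual information, is stated for $r=o(\sqrt n)$.

The shortest route to~\cref{eq_result} that we know from later work uses the quantum Wasserstein distance of order~1~\cite{DMTL21}. Girardi, De Palma, and Lami~\cite[Corollary~18]{GDL26} showed that almost-iid states are $o(n)$-close to iid states in this distance (see~\cite[Lemma~2.3]{MSR26b} for a dimension-free version). One then applies the continuity of the entropy with respect to the Wasserstein distance, a theorem of De Palma and Trevisan~\cite[Theorem~9.1]{DT23}, to $A_1^nB_1^n$ and to $B_1^n$. In this route, the task of comparing the entropies of two $n$-partite states passes to that continuity theorem. Related estimates were obtained by Datta, for spectral entropy rates~\cite{datta26a} and, via Schur--Weyl duality, for state merging~\cite{datta26b}.

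In this note we observe that the lower bound is as easy as the upper bound. The definition of an almost-iid state provides a purifying system $E_i$ for each site. Strong subadditivity, used once directly and once in the form of weak monotonicity, gives
\begin{align} \label{eq_idea}
-H(A_i|E_i)_{\rho} \leq H(A_i|A_1^{i-1}B_1^n)_{\rho} \leq H(A_i|B_i)_{\rho} \, .
\end{align}
The middle terms add up to $H(A_1^n|B_1^n)_\rho$. The state of $A_iB_iE_i$ is close to a purification of $\sigma_{AB}$, and on a purification both outer terms equal $H(A|B)_\sigma$. This is the whole argument. It uses only tools that already enter the upper bound in~\cite{MSR26}, and it invokes continuity for one site only. The precise statement is~\cref{thm_main}.

Two of the three steps are taken from earlier work. The right half of~\cref{eq_idea} is the argument of~\cite{MSR26}, and the observable that shows a single site to be nearly pure is the one used in~\cite[proof of Corollary~18]{GDL26}. Weak monotonicity goes back to Lieb and Ruskai~\cite{LR73}, and has been used to constrain many-body states through their marginals, for example in~\cite{FFS23}. Our contribution is to notice that, applied to the purifying systems, it supplies the matching lower bound.

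In~\cref{sec_measures} we deduce a finite-$n$ form of the robustness of squashed entanglement~\cite[Corollary~5.1]{MSR26}. We do not reprove the asymptotic equipartition property for smooth entropies~\cite[Proposition~4.2]{MSR26}, which is a separate result and is not needed for~\cref{eq_result}.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Almost-iid states} \label{sec_almost_iid}
We recall the definition and derive the one property that we need. All Hilbert spaces are finite-dimensional, $\St(\cH)$ is the set of density matrices on $\cH$, and $A_1^n$ stands for $A_1\ldots A_n$. For a unit vector $\ket{\theta}\in\cH$ we write $\theta=\proj{\theta}$. The set $\cV(\cH^{\otimes n},\ket{\theta}^{\otimes n-r})$ consists of the vectors $\ket{\theta}^{\otimes n-r}\otimes\ket{\Omega}$, with $\ket{\Omega}\in\cH^{\otimes r}$ arbitrary, together with their images under permutations of the $n$ sites.

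\begin{definition}[{Almost-iid states~\cite[Definition~2.1]{MSR26}}] \label{def_almost_iid}
Let $n\geq 1$, $0\leq r\leq n$, and $\sigma_A\in\St(\cH_A)$. A state $\rho_{A_1^n}$ is \emph{$\binom{n}{r}$-almost-iid in $\sigma_A$} if, for some purification $\ket{\theta}_{AE}$ of $\sigma_A$, it has an extension $\rho_{A_1^nE_1^n}$ such that
\begin{enumerate}[(i)]
\item $\rho_{A_1^nE_1^n}$ is invariant under permutations of the sites $A_iE_i$;
\item $\supp(\rho_{A_1^nE_1^n})\subseteq \mathrm{span}\,\cV(\cH_{AE}^{\otimes n},\ket{\theta}^{\otimes n-r})$.
\end{enumerate}
The set of these states is denoted by $\St^n(\cH_A,\sigma_A^{\otimes n-r})$. The larger set obtained by dropping~(i) is denoted by $\bar\St^n(\cH_A,\sigma_A^{\otimes n-r})$.\footnote{An infinite-dimensional $E$ would give no further states. Let $P$ project onto $\supp(\theta_E)$, let $\ket{e}$ be a unit vector in this support, and let $\{\ket{j}\}_j$ be an orthonormal basis of its complement. Apply to each $E_i$ the channel with Kraus operators $P$ and $\ket{e}\bra{j}$. Each of them sends $\ket{\theta}$ to $\ket{\theta}$ or to $0$, so (i) and (ii) are preserved, and the output lives on the finite-dimensional range of $P$.}
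\end{definition}

For a state $\rho_{A_1^nE_1^n}$ we define the average single-site state
\begin{align}
\bar\rho_{AE}:=\frac1n\sum_{i=1}^n\rho_{A_iE_i}\, .
\end{align}
Under~(i) this is just $\rho_{A_1E_1}$. The fidelity is $F(\omega,\tau):=\norm{\sqrt{\omega}\sqrt{\tau}}_1^2$, and the Fuchs--van de Graaf inequality~\cite{FvdG99} states that $\frac12\norm{\omega-\tau}_1\leq\sqrt{1-F(\omega,\tau)}$.

\begin{lemma}[A single site is nearly pure] \label{lem_site}
If $\rho_{A_1^nE_1^n}$ satisfies~(ii), then
\begin{align}
F(\bar\rho_{AE},\theta_{AE})\geq 1-\frac rn\, , \qquad\textnormal{and hence}\qquad \frac12\norm{\bar\rho_{AE}-\theta_{AE}}_1\leq\sqrt{\frac rn}\, .
\end{align}
\end{lemma}
\begin{proof}
As in~\cite{GDL26}, count the defects with $N:=\sum_{i=1}^n(\id-\theta_{A_iE_i})$, a sum of commuting projectors. A vector in $\cV(\cH_{AE}^{\otimes n},\ket{\theta}^{\otimes n-r})$ is annihilated by $n-r$ of them, so it lies in the spectral subspace of $N$ with eigenvalues at most $r$. By~(ii), this subspace contains the support of $\rho_{A_1^nE_1^n}$. Therefore $r\geq\tr[\rho N]=n(1-\bra{\theta}\bar\rho\ket{\theta})=n(1-F(\bar\rho,\theta))$.
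\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Conditional entropy of almost-iid states} \label{sec_entropy}
Let $H(X)_\omega:=-\tr[\omega_X\log\omega_X]$ and $H(X|Y)_\omega:=H(XY)_\omega-H(Y)_\omega$. With $h$ the binary entropy and $d_A:=\dim\cH_A$, set
\begin{align}
f_A(\eps):=2\eps\log d_A+(1+\eps)\,h\Big(\frac{\eps}{1+\eps}\Big)\qquad\textnormal{for }\eps\in[0,1]\, .
\end{align}
Note that $f_A(\eps)\to0$ as $\eps\to0$.

\begin{theorem} \label{thm_main}
Let $\sigma_{AB}\in\St(\cH_{AB})$, $0\leq r\leq n$, and $\rho_{A_1^nB_1^n}\in\bar\St^n(\cH_{AB},\sigma_{AB}^{\otimes n-r})$. Then
\begin{align} \label{eq_main}
\Big|\frac1nH(A_1^n|B_1^n)_\rho-H(A|B)_\sigma\Big|\leq f_A\Big(\sqrt{\frac rn}\Big)\, .
\end{align}
In particular,~\cref{eq_result} holds for $\rho_{A_1^nB_1^n}\in\St^n(\cH_{AB},\sigma_{AB}^{\otimes n-r})$ whenever $r=o(n)$.
\end{theorem}

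The possible obstacle is that correlations between different sites could lower the entropy. The proof, given in~\cref{sec_proof}, rules this out by monogamy: a site that is nearly pure together with its own purifying system can hardly be correlated with anything else. We first list the standard facts that it uses.

\subsection{Entropic inequalities}
Strong subadditivity~\cite{LR73} states that every state on $XYZ$ satisfies
\begin{align} \label{eq_SSA}
H(X|YZ)\leq H(X|Y)\, .
\end{align}
Taking for $Z$ the classical label of a mixture shows that $H(X|Y)$ is concave in the state. For a pure state on $XYZ$ we have $H(XY)=H(Z)$ and $H(Y)=H(XZ)$, and so
\begin{align} \label{eq_duality}
H(X|Y)=-H(X|Z)\qquad\textnormal{(pure states)}\, .
\end{align}
If an arbitrary state on $XYZ$ is purified by $R$, these two facts give $H(X|Y)\geq H(X|YR)=-H(X|Z)$. This is weak monotonicity,
\begin{align} \label{eq_WM}
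H(X|Y)\geq-H(X|Z)\qquad\textnormal{(all states)}\, .
\end{align}
Finally, the Alicki--Fannes--Winter bound~\cite{AF04},~\cite[Lemma~2]{winter16} states that for $\omega,\tau\in\St(\cH_{AY})$ with $\frac12\norm{\omega-\tau}_1\leq\eps\leq1$,
\begin{align} \label{eq_AFW}
|H(A|Y)_\omega-H(A|Y)_\tau|\leq f_A(\eps)\, .
\end{align}

\subsection{Proof of~\texorpdfstring{\cref{thm_main}}{Theorem 3.1}} \label{sec_proof}
Let $\ket{\theta}_{ABE}$ and $\rho_{A_1^nB_1^nE_1^n}$ be the purification and the extension from~\cref{def_almost_iid}. For each $i$, the system $A_1^{i-1}B_1^n$ contains $B_i$ and is disjoint from $A_iE_i$. Thus
\begin{align}
-H(A_i|E_i)_\rho
\overset{\textnormal{Eq.~\eqref{eq_WM}}}{\leq} H(A_i|A_1^{i-1}B_1^n)_\rho
\overset{\textnormal{Eq.~\eqref{eq_SSA}}}{\leq} H(A_i|B_i)_\rho\, .
\end{align}
Average over $i$. By the chain rule in the middle and concavity on both sides,\footnote{For a permutation-invariant extension the outer terms do not depend on $i$, and concavity is not needed.}
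\begin{align} \label{eq_sandwich}
-H(A|E)_{\bar\rho}\leq\frac1nH(A_1^n|B_1^n)_\rho\leq H(A|B)_{\bar\rho}\, .
\end{align}
By~\cref{lem_site}, applied with $AB$ in place of $A$, we have $\frac12\norm{\bar\rho_{ABE}-\theta_{ABE}}_1\leq\eps:=\sqrt{r/n}$. The same bound holds for the marginals on $AB$ and on $AE$. Since $\theta_{AB}=\sigma_{AB}$, we obtain
\begin{align}
H(A|B)_{\bar\rho}&\overset{\textnormal{Eq.~\eqref{eq_AFW}}}{\leq} H(A|B)_\sigma+f_A(\eps)\, ,\\
-H(A|E)_{\bar\rho}&\overset{\textnormal{Eq.~\eqref{eq_AFW}}}{\geq}-H(A|E)_\theta-f_A(\eps)\overset{\textnormal{Eq.~\eqref{eq_duality}}}{=}H(A|B)_\sigma-f_A(\eps)\, .
\end{align}
Inserting these bounds into~\cref{eq_sandwich} gives~\cref{eq_main}. \qed

\begin{remark}[What the proof uses] \label{rmk_hypothesis}
\Cref{eq_sandwich} holds for every state on $A_1^nB_1^nE_1^n$. The almost-iid assumption enters only through $\tr[\rho N]\leq r$, so a bound on the \emph{expected} number of defects is enough for~\cref{eq_main}. This is one of the relaxations proposed in~\cite[Definition~3]{GDL26}. On the other hand, the single-site condition must include the purifying system. The state $\frac12(\proj{0}^{\otimes n}+\proj{1}^{\otimes n})$ has maximally mixed single-site marginals, but its total entropy is one bit.
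\end{remark}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Robustness of squashed entanglement} \label{sec_measures}
The error in~\cref{thm_main} does not depend on the conditioning system. This is convenient for the squashed entanglement~\cite{CW04},
\begin{align}
E_{sq}(A:B)_\sigma:=\frac12\inf_{\sigma_{ABC}}I(A:B|C)_\sigma\, ,\qquad I(A:B|C):=H(A|C)-H(A|BC)\, ,
\end{align}
where the infimum runs over extensions of $\sigma_{AB}$ to systems $C$ of arbitrary finite dimension. The following proof has the same outline as that of~\cite[Corollary~5.1]{MSR26}, but the error is now uniform in $C$.

\begin{corollary} \label{cor_squashed}
Let $\sigma_{AB}\in\St(\cH_{AB})$, $0\leq r\leq n$, and $\rho_{A_1^nB_1^n}\in\bar\St^n(\cH_{AB},\sigma_{AB}^{\otimes n-r})$. Then
\begin{align}
\Big|\frac1nE_{sq}(A_1^n:B_1^n)_\rho-E_{sq}(A:B)_\sigma\Big|\leq f_A\Big(\sqrt{\frac rn}\Big)\, .
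\end{align}
\end{corollary}
\begin{proof}
Let $\eps:=\sqrt{r/n}$, and take $\ket{\theta}_{ABE}$ and $\rho_{A_1^nB_1^nE_1^n}$ from~\cref{def_almost_iid}.

For the upper bound, fix an extension $\sigma_{ABC}$. There is an isometry $V:\cH_E\to\cH_{CG}$ such that $V\ket{\theta}$ purifies $\sigma_{ABC}$. The state $\rho':=V^{\otimes n}\rho\,(V^\dagger)^{\otimes n}$ extends $\rho_{A_1^nB_1^n}$ and satisfies~(ii) with respect to $V\ket{\theta}$. As this vector purifies both $\sigma_{ABC}$ and $\sigma_{AC}$, \cref{thm_main} applies to both $H(A_1^n|B_1^nC_1^n)_{\rho'}$ and $H(A_1^n|C_1^n)_{\rho'}$. Hence
\begin{align}
\frac1nE_{sq}(A_1^n:B_1^n)_\rho\leq\frac1{2n}I(A_1^n:B_1^n|C_1^n)_{\rho'}\leq\frac12I(A:B|C)_\sigma+f_A(\eps)\, ,
\end{align}
and we take the infimum over $\sigma_{ABC}$.

For the lower bound, the superadditivity and convexity of $E_{sq}$~\cite{CW04} give
\begin{align} \label{eq_superadd}
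\frac1nE_{sq}(A_1^n:B_1^n)_\rho\geq\frac1n\sum_{i=1}^nE_{sq}(A_i:B_i)_\rho\geq E_{sq}(A:B)_{\bar\rho}\, .
\end{align}
By~\cref{lem_site} and the monotonicity of the fidelity under partial trace, $F(\bar\rho_{AB},\sigma_{AB})\geq1-\eps^2$. By Uhlmann's theorem~\cite{uhlmann76}, for each extension $\omega_{ABC}$ of $\bar\rho_{AB}$ there is an extension $\sigma_{ABC}$ of $\sigma_{AB}$ with $F(\omega_{ABC},\sigma_{ABC})\geq1-\eps^2$, and thus with $\frac12\norm{\omega_{ABC}-\sigma_{ABC}}_1\leq\eps$. Using~\cref{eq_AFW} twice,
\begin{align}
\frac12I(A:B|C)_\omega\geq\frac12I(A:B|C)_\sigma-f_A(\eps)\geq E_{sq}(A:B)_\sigma-f_A(\eps)\, .
\end{align}
Taking the infimum over $\omega_{ABC}$ and combining with~\cref{eq_superadd} finishes the proof.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\begin{thebibliography}{99}

\bibitem{AF04}
R.~Alicki and M.~Fannes.
Continuity of quantum conditional information.
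\emph{J. Phys. A} 37, L55, 2004.

\bibitem{CW04}
M.~Christandl and A.~Winter.
``Squashed entanglement'': An additive entanglement measure.
\emph{J. Math. Phys.} 45, 829, 2004.

\bibitem{datta26a}
N.~Datta.
Robustness of entanglement manipulation for almost i.i.d.\ sources.
arXiv:2606.06392, 2026.

\bibitem{datta26b}
N.~Datta.
Universal state merging for almost i.i.d.\ states.
arXiv:2611.32065, 2026.

\bibitem{DMTL21}
G.~De Palma, M.~Marvian, D.~Trevisan, and S.~Lloyd.
The quantum Wasserstein distance of order~1.
\emph{IEEE Trans. Inf. Theory} 67, 6627, 2021.

\bibitem{DT23}
G.~De Palma and D.~Trevisan.
The Wasserstein distance of order 1 for quantum spin systems on infinite lattices.
\emph{Ann. Henri Poincar\'e} 24, 4237, 2023.

\bibitem{FFS23}
H.~Fawzi, O.~Fawzi, and S.~O. Scalet.
Entropy constraints for ground energy optimization.
arXiv:2305.06855, 2023.

\bibitem{FvdG99}
C.~A. Fuchs and J.~van de Graaf.
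Cryptographic distinguishability measures for quantum-mechanical states.
\emph{IEEE Trans. Inf. Theory} 45, 1216, 1999.

\bibitem{GDL26}
F.~Girardi, G.~De Palma, and L.~Lami.
New approaches to almost i.i.d.\ information theory.
arXiv:2605.15114, 2026.

\bibitem{LR73}
E.~H. Lieb and M.~B. Ruskai.
Proof of the strong subadditivity of quantum-mechanical entropy.
\emph{J. Math. Phys.} 14, 1938, 1973.

\bibitem{MSR26}
G.~Mazzola, D.~Sutter, and R.~Renner.
Almost-iid information theory.
arXiv:2603.15792, 2026.

\bibitem{MSR26b}
G.~Mazzola, D.~Sutter, and R.~Renner.
Robust generalized quantum Stein's lemma.
arXiv:2605.16500, 2026.

\bibitem{renner_phd}
R.~Renner.
\emph{Security of Quantum Key Distribution}.
PhD thesis, ETH Zurich, 2005. arXiv:quant-ph/0512258.

\bibitem{renner07}
R.~Renner.
Symmetry of large physical systems implies independence of subsystems.
\emph{Nature Physics} 3, 645, 2007.

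\bibitem{uhlmann76}
A.~Uhlmann.
The ``transition probability'' in the state space of a $*$-algebra.
\emph{Rep. Math. Phys.} 9, 273, 1976.

\bibitem{winter16}
A.~Winter.
Tight uniform continuity bounds for quantum entropies: conditional entropy, relative entropy distance and energy constraints.
\emph{Commun. Math. Phys.} 347, 291, 2016.

\end{thebibliography}

\end{document}
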